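# On the Spectrum of Subgraph Generated Models with Arbitrary Link Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a subgraph generated model (SUGM), small subgraphs are sampled independently and combined into a network. We study all networks on $n$ nodes whose link weights are bounded functions of independent inputs, with each input affecting at most $k$ links. The functions are otherwise arbitrary, and a link may depend on any number of inputs. Let $\Delta$ bound the sum of the link variances at every node. For fixed $k$ and $\epsilon$, and $\Delta$ above a suitable power of $\ln n$, we prove that with high probability the spectrum of the adjacency matrix lies within Hausdorff distance $\epsilon\sqrt\Delta$ of a deterministic set. This set is computed from link means and covariances by the matrix Dyson equation, which also predicts bilinear forms of the resolvent away from it. We apply the result to extreme eigenvalues, centrality measures and linear quadratic games. We also exhibit two SUGMs with the same expected network whose lowest eigenvalues differ at leading order.

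## 1 Introduction

A planner who cannot observe a large network may still know how it was formed. It is then natural to ask which features of the realized network follow from the model alone. Xu and Parise [1] studied this question for the subgraph generated models of Chandrasekhar and Jackson [2], in which links arise in groups such as triangles and cliques. They bounded $\|A-\mathbb EA\|$ by a multiple of $\sqrt{\Delta\ln n}$, where $A$ is the adjacency matrix and $\Delta$ is the maximum expected degree. Under further assumptions, they deduced that several centrality measures are close to those of the expected network.

Many quantities of interest are too small for such a bound to resolve. The lowest eigenvalue, which governs games of strategic substitutes [3], is often of order $\sqrt\Delta$. So are the eigenvalues that carry weak community structure. At this scale the expected network gives wrong answers, and higher-order structure starts to matter.

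Sharp results at this scale are known for sums of independent matrices. A link, however, is usually a nonlinear function of the subgraphs that contain it. It may require one shared group, several, or more than is typical. For the first of these rules, [1] uses a matrix Efron–Stein inequality [4]. For general rules, the Efron–Stein variance proxy can exceed the true variance by an arbitrary factor. We show that no regularity of the rule is needed.

### 1.1 Contributions

We call a network *read-$k$* if its link weights are bounded functions of independent inputs and each input affects at most $k$ links.

Our main result is Theorem 3.2. For fixed $k$ and $\epsilon$, and $\Delta\ge(\ln n)^{C(k,\epsilon)}$, the means and covariances of the links determine the spectrum of a read-$k$ network, as a set, up to $\epsilon\sqrt\Delta$. This includes its edges, gaps and outliers. The model may be arbitrarily heterogeneous, and we assume no bound on the influences of the inputs.

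The key step is a way of ordering the inputs so that every node receives its randomness at a uniformly slow rate, whatever the link functions are (Lemma 3.3). We also prove a matrix Bernstein inequality for read-$k$ families (Proposition 3.1). It is a short consequence of Lieb's theorem, and it removes the assumptions from the norm bound for unweighted SUGMs in [1].

As applications, we obtain predictions for extreme eigenvalues, centralities and equilibria, and closed forms for models built from cliques and stars. We also show that the main theorem is false if scalar link weights are replaced by general matrix-valued summands.

Our work builds on the sharp matrix concentration theory for Gaussian matrices [5], [6]. That theory was extended to independent sums by Brailovskaya and van Handel [7], which covers the weighted SUGM. Results for dependent models include Tropp's comparison bounds for extreme eigenvalues of martingales [8], sums driven by mixing Markov chains [9], and matrices with causal nonlinear dependence along columns [10]. The local laws of [11], [12] reach much finer scales, but assume mean-field scaling and decay of correlations. To our knowledge, none of these results determines the spectrum of a general read-$k$ matrix. Scalar concentration for read-$k$ families is due to Finner [13] and Gavinsky, Lovett, Saks and Srinivasan [14].

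We borrow several techniques: the method of characteristics for resolvents (see [15]), Lindeberg replacement (see [16]), high resolvent moments as a test for outliers [5], [7], and Lehner's Fock space factorization [17].

### 1.2 Article Structure

Section 2 defines the models. Section 3 states the main results and outlines the proof. Section 4 treats centrality measures and games, Section 5 gives explicit examples, and Section 6 discusses what remains open. Notation and cited tools are collected in Appendix A, and proofs in Appendix B.

## 2 The Two Network Models

- **SUGM with a link rule.** Each subgraph in a given list is sampled independently, with its own probability. Each has at most $k$ links. The weight $A_{ab}\in[0,1]$ is any function of the indicators of the listed subgraphs that contain the link $ab$. The union rule, in which a link is present when at least one of these subgraphs is sampled, gives the unweighted SUGM of [1], [2].

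- **Read-$k$ network.** Let $A$ be a real symmetric $n\times n$ random matrix, with entries $A_j$ indexed by unordered pairs $j=\{a,b\}$, where $a=b$ is allowed. Let $x_1,\dots,x_N$ be independent random elements. We require sets $S_j\subseteq\{1,\dots,N\}$ such that

$$A_j\text{ is a function of }(x_i)_{i\in S_j},\text{ and each }i\text{ lies in at most }k\text{ sets }S_j,\tag{A1}$$

$$|A_j-\mathbb EA_j|\le1.\tag{A2}$$

Every SUGM with a link rule is a read-$k$ network. We call any family of random variables or matrices satisfying (A1) a read-$k$ family. Throughout, $\Delta$ is a number with

$$\max_a\sum_b\operatorname{Var}(A_{ab})\le\Delta .$$

For weights in $[0,1]$, the maximum expected degree is one admissible choice.

## 3 Convergence Theory

### 3.1 A Matrix Bernstein Inequality

We begin with a bound that holds for arbitrary matrix-valued summands.

**Proposition 3.1.** *Let $(Y_j)$ be a finite read-$k$ family of bounded Hermitian $n\times n$ matrices. Then*

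$$\mathbb E\operatorname{Tr}\exp\Big(\sum_jY_j\Big)\le\operatorname{Tr}\exp\Big(\frac1k\sum_j\log\mathbb E\exp(kY_j)\Big).$$

*If also $\mathbb EY_j=0$, $\|Y_j\|\le R$ and $\|\sum_j\mathbb EY_j^2\|\le v$, then for $t>0$,*

$$\Pr\Big[\Big\|\sum_jY_j\Big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2}{2k(v+Rt/3)}\Big).$$

Taking one summand per link, every read-$k$ network satisfies

$$\|A-\mathbb EA\|\le\sqrt{2k\Delta\ln(2n/\delta)}+\tfrac23k\ln(2n/\delta)$$

with probability at least $1-\delta$.

### 3.2 Setup for the Dyson Equation

The covariances of the links are encoded in the linear map

$$\mathcal S(B)=\mathbb E\big[(A-\mathbb EA)\,B\,(A-\mathbb EA)\big].$$

Choose real symmetric matrices $K_r$ such that $\sum_rg_rK_r$, with independent standard Gaussians $g_r$, has the covariance of $A$. Let $\ell_r$ be the creation operators on a full Fock space, so that $\ell_r^*\ell_{r'}=\delta_{rr'}$. Define

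$$\mathcal C=\sum_rK_r\otimes\ell_r,\qquad A_{\rm free}=\mathbb EA+\mathcal C+\mathcal C^*,\qquad\Sigma=\operatorname{sp}(A_{\rm free}).$$

We use the following standard facts [5], [17], [18]. The vacuum expectation of $(z-A_{\rm free})^{-1}$ is

$$M(z)=\int\frac{\nu(dt)}{z-t}.$$

Here $\nu$ is a measure with real positive semidefinite matrix values, total mass $I$ and support $\Sigma$. For nonreal $z$, the matrix $M(z)$ solves the *matrix Dyson equation*

$$M(z)^{-1}=z-\mathbb EA-\mathcal S(M(z)).\tag{1}$$

Lehner's formula ([17]; see [5, Lemma 2.4], applied after a shift) gives $\max\Sigma=\Lambda(\mathbb EA)$, where

$$\Lambda(H)=\inf_{Z\succ0}\lambda_{\max}\big(H+Z^{-1}+\mathcal S(Z)\big).\tag{2}$$

All these objects depend only on the first two moments of the links.

### 3.3 The Spectrum of a Read-$k$ Network

**Theorem 3.2.** *For every $k\ge1$ and $\epsilon\in(0,1)$ there are $C,c>0$ with the following property. Let $A$ be a read-$k$ network of size $n\ge C$, and suppose that*

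$$(\ln n)^C\le\Delta\le n.\tag{A3}$$

*(i) With probability at least $1-n^{-10}$, every eigenvalue of $A$ is within $\epsilon\sqrt\Delta$ of $\Sigma$, and every point of $\Sigma$ is within $\epsilon\sqrt\Delta$ of an eigenvalue of $A$.*

*(ii) Fix real unit vectors $u,w$ and a real $\lambda$ with $\operatorname{dist}(\lambda,\Sigma)\ge\epsilon\sqrt\Delta$. With probability at least $1-n^{-10}$,*

$$\big|\langle u,[(\lambda-A)^{-1}-M(\lambda)]w\rangle\big|\le\Delta^{-1/2-c},$$

$$\big|\langle u,[(\lambda-A)^{-2}+M'(\lambda)]w\rangle\big|\le\Delta^{-1-c}.$$

We now outline the proof. The first task is to split the randomness into small steps. A fixed order of the inputs need not do this: a parity of many inputs, for example, is decided entirely by the last one revealed.

Write $y_j=A_j-\mathbb EA_j$. Given a partition of the inputs into blocks $I_1,\dots,I_T$, let $\mathcal G_s$ be the $\sigma$-algebra generated by the first $s$ blocks, and put

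$$y_j^{(s)}=\mathbb E[y_j\mid\mathcal G_s]-\mathbb E[y_j\mid\mathcal G_{s-1}].$$

**Lemma 3.3.** *For every $T\ge1$ there is a partition such that, for every node $a$ and every $s$,*

$$\sum_{j\ni a}\mathbb E\big(y_j^{(s)}\big)^2\le6k^2\Delta/T+3k\ln(nT).$$

Fix such a partition with $T=\lceil\Delta^{1/3}\rceil$, and let $\zeta=\Delta^{-1/6}$. Put

$$H=\mathbb EA/\sqrt\Delta,\qquad X=(A-\mathbb EA)/\sqrt\Delta .$$

In Lemmas 3.4–3.7 and their proofs, $\mathcal S$, $\mathcal C$, $M$, $\nu$ and $\Sigma$ refer to the rescaled matrix $H+X$. Let $X_s$ have entries $y_j^{(s)}/\sqrt\Delta$, and define

$$\mathcal S_s(B)=\mathbb E[X_sBX_s],\qquad\widetilde{\mathcal S}_s(B)=\mathbb E[X_sBX_s\mid\mathcal G_{s-1}].$$

Then $X=\sum_sX_s$ and $\mathcal S=\sum_s\mathcal S_s$. The notation $\tilde O$ denotes a moment bound up to logarithmic factors (Appendix A).

**Lemma 3.4.** *Suppose $\ln^2n\le\Delta\le n$. For every $s$:*

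*(a) $\|\mathcal S_s(I)\|\le C/T$ and $\|X_s\|=\tilde O(T^{-1/2})$.*

*(b) For each deterministic $B$, $\|\widetilde{\mathcal S}_s(B)-\mathcal S_s(B)\|=\tilde O(\Delta^{-1/2}\|B\|)$.*

*(c) Simultaneously for all $B$, $\|\widetilde{\mathcal S}_s(B)\|\le2k\|B\|_{\max}\|\widetilde{\mathcal S}_s(I)\|$. The same holds for $\mathcal S_s$.*

*(d) If $\phi,\psi$ are $\mathcal G_{s-1}$-measurable vectors of norm at most one, then $|\langle\phi,X_s\psi\rangle|=\tilde O(\Delta^{-1/2})$.*

Part (b) concerns a fixed matrix, whereas we need to insert a random resolvent. Part (c) bridges this gap, since it requires only entrywise control of the resolvent.

Let $\Gamma_1,\dots,\Gamma_T$ be centered Gaussian matrices, independent of each other and of the inputs, where $\Gamma_s$ has the covariance of $X_s$. Set

$$W_t=H+\sum_{s\le t}X_s+\sum_{s>t}\Gamma_s .$$

**Lemma 3.5.** *Suppose $\ln^2n\le\Delta\le n$. Uniformly in $0\le t\le T$, in $|\operatorname{Im}z|\ge1/2$ and in deterministic unit vectors $u,w$,*

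$$\big|\langle u,[(z-W_t)^{-1}-M(z)]w\rangle\big|=\tilde O(\zeta).$$

This estimate cannot rule out a single stray eigenvalue. For that, we use it inside a replacement argument that passes from the Gaussian matrix $W_0$ to $W_T=H+X$.

**Lemma 3.6.** *Under the assumptions of Theorem 3.2, with probability at least $1-n^{-40}$, every eigenvalue of $H+X$ is within $10\epsilon$ of $\Sigma$.*

The reverse inclusion rests on a deterministic fact. For a real unit vector $w$, let $\nu_w=\langle w,\nu(\cdot)w\rangle$.

**Lemma 3.7.** *For every $x_0\in\Sigma$ there is a real unit vector $w$ with $\nu_w([x_0-\epsilon,x_0+\epsilon])\ge c(k,\epsilon)>0$.*

### 3.4 Scope of the Assumptions

For a SUGM with subgraphs of bounded size, it suffices that the maximum expected degree be at least $n^\alpha$ for some fixed $\alpha>0$. This includes the regime considered in [1]. No pair of nodes needs a positive link probability.

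Some power of $\ln n$ is necessary in (A3). The conclusion already fails for Erdős–Rényi graphs of degree $o(\ln n)$ [19].

Assumption (A1) cannot be replaced by a condition on covariances. If $\xi_a$ are independent signs, the off-diagonal entries $\xi_a\xi_b$ are uncorrelated, yet they form a matrix with eigenvalue $n-1$.

## 4 Application to Centrality Measures and Games

We consider three quantities.

- **Extreme eigenvalues.** The largest eigenvalue determines the admissible discount factors in Katz centrality. In a game with linear best replies and substitution parameter $\beta>0$, the equilibrium is unique when $\beta|\lambda_{\min}(A)|<1$ [3].

- **Eigenvector centrality.** Let $v$ be a unit leading eigenvector. The form $\langle v,Bv\rangle$ can measure the share of squared centrality held by a group, or the alignment of $v$ with a proposed ranking.

- **Katz centrality and equilibria.** The vector $\mathbf a=(I-\beta A)^{-1}\mathbf b$ is a weighted Katz centrality. It also solves the first-order conditions of the linear quadratic game with marginal returns $\mathbf b$, in which total utility is $\|\mathbf a\|^2/2$.

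**Corollary 4.1.** *Under the assumptions of Theorem 3.2, each of the following holds with probability at least $1-3n^{-10}$.*

*(1) Both $|\lambda_{\max}(A)-\Lambda(\mathbb EA)|$ and $|\lambda_{\min}(A)+\Lambda(-\mathbb EA)|$ are at most $\epsilon\sqrt\Delta$.*

*(2) For a fixed real symmetric $B$ and fixed $t>0$, every unit leading eigenvector $v$ satisfies*

$$\frac{\Lambda(\mathbb EA)-\Lambda(\mathbb EA-tB)-2\epsilon\sqrt\Delta}{t}\le\langle v,Bv\rangle\le\frac{\Lambda(\mathbb EA+tB)-\Lambda(\mathbb EA)+2\epsilon\sqrt\Delta}{t}.$$

*(3) For fixed real unit vectors $u,\mathbf b$, and $\lambda=1/\beta$ at distance at least $\epsilon\sqrt\Delta$ from $\Sigma$,*

$$|\langle u,\mathbf a\rangle-\lambda\langle u,M(\lambda)\mathbf b\rangle|\le|\lambda|\Delta^{-1/2-c},\qquad\big|\|\mathbf a\|^2+\lambda^2\langle\mathbf b,M'(\lambda)\mathbf b\rangle\big|\le\lambda^2\Delta^{-1-c}.$$

Part (2) assumes neither connectivity nor a spectral gap. Part (3) has error $O(\Delta^{-c})$ when $|\beta|$ is of order $\Delta^{-1/2}$. These peer effects are far stronger than the ones of order $1/\Delta$ treated in [1].

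## 5 Explicit Examples

Define $\varphi(\gamma)=2$ for $0\le\gamma\le1$, and $\varphi(\gamma)=\sqrt\gamma+1/\sqrt\gamma$ for $\gamma\ge1$.

**Proposition 5.1.** *Consider a sequence of read-$k$ networks with zero diagonal, with $k$ fixed and $\ln\Delta/\ln\ln n\to\infty$. Divide the nodes into a fixed number $g$ of equal groups, and write $a\sim a'$ for nodes in the same group. Suppose that for some fixed $\gamma\ge0$, uniformly over distinct nodes,*

$$\operatorname{Var}(A_{ab})=(1+o(1))\frac\Delta n,\qquad\operatorname{Cov}(A_{ab},A_{a'b})=\big(\gamma g\mathbf 1_{a\sim a'}+o(1)\big)\frac\Delta{n^2},$$

*and $\operatorname{Cov}(A_{ab},A_{a'b'})=O(\Delta/n^3)$. Then $\|A-\mathbb EA\|/\sqrt\Delta\to\varphi(\gamma)$ in probability.*

*If moreover $g\ge2$ and $\|\mathbb EA-\bar p\,\mathbf 1\mathbf 1^\top\|=o(\sqrt\Delta)$ for some $\bar p\ge0$, then $\lambda_{\min}(A)/\sqrt\Delta\to-\varphi(\gamma)$ in probability.*

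In both examples below, $m$ is fixed and $\Delta$ is the maximum row sum of variances, assumed to grow as in the proposition.

- **Cliques with any rule.** Sample all $m$-cliques, $m\ge3$, with a common probability. Let $A_{ab}=h(N_{ab})\in[0,1]$, where $N_{ab}$ counts the sampled cliques containing $ab$. Let $r$ be the correlation between $N_{ab}$ and $A_{ab}$. If $r^2$ converges, the proposition applies with $g=1$ and $\gamma=(m-2)\lim r^2$.

  The sparse union rule has $r^2\to1$. At sampling probability $1/2$, the majority rule has $r^2\to2/\pi$ and the parity rule has $r=0$. A transition of the same form, with $\gamma=m-2$, appears for hypergraph adjacency matrices in [20].

- **Stars.** Take two equal groups. Sample, with a common probability, all stars whose $m\ge2$ leaves lie in one group; the center is arbitrary. Use the union rule, with link probability tending to zero. Then $\gamma=(m-1)/2$, and both conclusions apply.

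  For $m=9$ we obtain $\lambda_{\min}(A)\sim-\frac52\sqrt\Delta$. The SUGM with independent links and exactly the same expected network has $\lambda_{\min}(A)\sim-2\sqrt\Delta$.

Proposition 3.1 allows matrix-valued summands. Theorem 3.2 cannot be extended to them.

**Proposition 5.2.** *For each $d$ there is a symmetric matrix $X$ of size $d^3+2$ that is a sum of centered read-2 summands of norm at most $d^{-1/2}$, and whose entries on and above the diagonal are uncorrelated with variance at most $1/d$. As $d\to\infty$, it satisfies $\max\Sigma\le2+o(1)$, while $\lambda_{\max}(X)\ge2+c$ with probability tending to one, for an absolute $c>0$.*

## 6 Discussion and Future Work

For read-$k$ networks of large degree, the link rule affects the location of the spectrum at the scale $\sqrt\Delta$ only through means and covariances. Our proof fixes $k$ and $\epsilon$ and does not seek the best exponent in (A3). It locates the spectrum as a set and does not count multiplicities. It would be interesting to allow growing subgraphs, to reach degrees just above $\ln n$, and to obtain analogous results for nonlinear dynamics such as threshold contagion.

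## Appendix A: Notation

We write $\|\cdot\|$ for the operator norm, $\|B\|_{\max}=\max_{a,b}|B_{ab}|$, $|F|^2=F^*F$, and $\preceq$ for the semidefinite order. Constants $C,c>0$ depend only on $k$ and $\epsilon$, and may change between lines. The exponent in (A3) is chosen last, and $n$ is large.

For a random $\xi\ge0$ and deterministic $\alpha$, we write $\xi=\tilde O(\alpha)$ if

$$(\mathbb E\xi^q)^{1/q}\le C(q\ln n)^C\alpha\qquad\text{for all }q\ge2.$$

Such bounds pass to sums, integrals, products of boundedly many factors, conditional expectations, and maxima of polynomially many terms. By Markov's inequality, they imply $\xi\le(\ln n)^C\alpha$ with *overwhelming probability*. This means probability at least $1-n^C\exp(-\ln^2n)$.

Let $R_i=\{j:i\in S_j\}$, so that $|R_i|\le k$. We discard inputs with $R_i=\emptyset$. Let $E_j$ be the symmetric matrix with ones in the positions of the pair $j$ and zeros elsewhere. Then $\sum_jc_jE_j^2$ is diagonal, with entries $\sum_{j\ni a}c_j$.

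Put $\mathcal F_i=\sigma(x_1,\dots,x_i)$ and $\partial_iF=\mathbb E[F\mid\mathcal F_i]-\mathbb E[F\mid\mathcal F_{i-1}]$. If $F$ depends only on the inputs in a set $S$, then so does $\partial_iF$, and $\partial_iF=0$ for $i\notin S$.

We often use the Cauchy–Schwarz inequality $|\sum_rc_rF_r|^2\preceq(\sum_r|c_r|^2)\sum_r|F_r|^2$. Applied to each martingale difference, it gives, for every centered scalar read-$k$ family $(y_j)$,

$$\mathbb E\Big|\sum_jc_jy_j\Big|^2\le k\sum_j|c_j|^2\mathbb Ey_j^2,\qquad\mathbb E\Big(\sum_jy_jE_j\Big)^2\preceq k\sum_j\mathbb Ey_j^2\,E_j^2.\tag{3}$$

In particular, after rescaling, $\|\mathcal S(I)\|\le k$ and $\|\mathcal C\|\le\sqrt k$.

We use three further published results.

**(T1)** [21, Corollary 6.1]. For Hermitian $L$, the map

$$(B_1,\dots,B_k)\mapsto\operatorname{Tr}\exp\Big(L+\frac1k\sum_r\log B_r\Big)$$

is jointly concave on positive definite matrices.

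**(T2)** [22], [23, Theorems 1 and 6]. Let $\|F\|_q=(\mathbb E\operatorname{Tr}|F|^q)^{1/q}$. For a finite matrix martingale with differences $D_i$, and $q\ge2$, the two quantities

$$\Big\|\sum_iD_i\Big\|_q\qquad\text{and}\qquad\max\Big\{\Big\|\Big(\sum_i|D_i|^2\Big)^{1/2}\Big\|_q,\ \Big\|\Big(\sum_i|D_i^*|^2\Big)^{1/2}\Big\|_q\Big\}$$

are each at most a universal multiple of $q$ times the other. Rectangular matrices are included by padding with zeros.

**(T3)** [5, Theorem 2.1]. Let $\Gamma$ be a centered symmetric Gaussian matrix. Put $\sigma^2=\|\mathbb E\Gamma^2\|$ and $v^2=\sup_{\operatorname{Tr}|B|^2\le1}\mathbb E|\operatorname{Tr}\Gamma B|^2$. With probability at least $1-\exp(-t^2)$, every eigenvalue of $H+\Gamma$ is within $C(\sqrt{v\sigma}(\ln n)^{3/4}+vt)$ of the corresponding set $\Sigma$.

## Appendix B: Omitted Proofs

### B.1 Proof of Proposition 3.1

Let $B_{j,i}=\mathbb E[\exp(kY_j)\mid\mathcal F_i]$ and

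$$\Psi_i=\operatorname{Tr}\exp\Big(\frac1k\sum_j\log B_{j,i}\Big).$$

Between times $i-1$ and $i$, at most $k$ of the martingales $B_{j,\cdot}$ change. We apply (T1), padding with identity matrices if necessary. Jensen's inequality gives $\mathbb E[\Psi_i\mid\mathcal F_{i-1}]\le\Psi_{i-1}$. The first claim is $\mathbb E\Psi_N\le\Psi_0$.

For the second claim, [24, Lemma 6.6.2] gives

$$\log\mathbb E\exp(\theta Y_j)\preceq\frac{\theta^2/2}{1-\theta R/3}\,\mathbb EY_j^2\qquad(0<\theta<3/R).$$

Apply the first claim to $\theta Y_j/k$. By Markov's inequality,

$$\Pr\Big[\lambda_{\max}\Big(\sum_jY_j\Big)\ge t\Big]\le n\exp\Big(\frac1k\Big[-\theta t+\frac{\theta^2v/2}{1-\theta R/3}\Big]\Big).$$

Choose $\theta=t/(v+Rt/3)$, and repeat the argument for $-Y_j$. ∎

### B.2 Proof of Lemma 3.3

Write the Hoeffding decomposition as $y_j=\sum_{\emptyset\ne S\subseteq S_j}y_{j,S}$, and let $w_{j,S}=\mathbb Ey_{j,S}^2$. Then $\sum_Sw_{j,S}=\mathbb Ey_j^2\le1$.

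Give each pair $j$ an independent uniform variable $U_j\in(0,1)$, and give input $i$ the time

$$\tau_i=\sum_{j\in R_i}U_j\in(0,k].$$

Let $J_s=(k(s-1)/T,\,ks/T]$ and $I_s=\{i:\tau_i\in J_s\}$. The component $y_{j,S}$ belongs to the increment in which the last input of $S$ is revealed. The quantity to be bounded is therefore

$$V_{a,s}=\sum_{j\ni a}\sum_Sw_{j,S}\,\mathbf 1\Big[\max_{i\in S}\tau_i\in J_s\Big].$$

The terms are dependent, and we separate them by thinning. Let $\mathcal R$ contain each pair independently with probability $1/k$, independently of $U$. For $j\in\mathcal R$ and $S\subseteq S_j$, let

$$S'=\{i\in S:R_i\cap\mathcal R=\{j\}\}.$$

Define $V'_{a,s}$ like $V_{a,s}$, but keep only terms with $j\in\mathcal R$ and $S'\ne\emptyset$, and take the maximum over $S'$.

Fix $U$, $j$ and $S$, and let $i$ attain the maximum over $S$. The event $R_i\cap\mathcal R=\{j\}$ has probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(3k)$. On this event the two maxima agree. Hence

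$$V_{a,s}\le3k\,\mathbb E_{\mathcal R}V'_{a,s}.$$

Now condition on $\mathcal R$ and on $(U_l)_{l\notin\mathcal R}$. Each maximum over $S'$ equals $U_j$ plus a constant. Thus $V'_{a,s}$ is a sum over $j$ of independent variables in $[0,1]$, with total mean at most $k\Delta/T$. Since $\exp(t)\le1+2t$ on $[0,1]$, Jensen's inequality gives

$$\mathbb E\exp\big(V_{a,s}/(3k)\big)\le\mathbb E\exp(V'_{a,s})\le\exp(2k\Delta/T).$$

Sum over the $nT$ choices of $(a,s)$, and choose $U$ for which the sum is at most its expectation. ∎

### B.3 Proof of Lemma 3.4

We first record a consequence of (T2).

**Lemma B.1.** *Let $F$ and $(F_r)$ be finitely many bounded random matrices of size at most $n$. Suppose that $\partial_iF=\sum_{r\in\mathcal I_i}\partial_iF_r$, for deterministic sets $\mathcal I_i$ of size at most $C$. If*

$$\Big\|\sum_r|F_r|^2\Big\|+\Big\|\sum_r|F_r^*|^2\Big\|=\tilde O(\alpha^2),$$

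*then $\|F-\mathbb EF\|=\tilde O(\alpha)$.*

*Proof.* Let $\mathbf F$ be the block column formed by the $F_r$. Then

$$|\partial_iF|^2\preceq C\sum_r|\partial_iF_r|^2=C|\partial_i\mathbf F|^2.$$

By (T2) applied to $\mathbf F$,

$$\Big\|\Big(\sum_i|\partial_iF|^2\Big)^{1/2}\Big\|_q\le Cq\|\mathbf F\|_q=Cq\Big\|\Big(\sum_r|F_r|^2\Big)^{1/2}\Big\|_q.$$

The same argument applies to the adjoints. Now apply (T2) to $F-\mathbb EF$. It suffices to consider $q\ge\ln n$, where Schatten and operator norms are comparable. ∎

Renumber the inputs so that the blocks are consecutive. Put

$$d_{j,i}=\partial_iy_j,\qquad D_i=\partial_iX=\Delta^{-1/2}\sum_{j\in R_i}d_{j,i}E_j.$$

Then $X_s=\sum_{i\in I_s}D_i$. Orthogonality of martingale differences gives

$$\widetilde{\mathcal S}_s(B)=\sum_{i\in I_s}\mathbb E[D_iBD_i\mid\mathcal G_{s-1}].\tag{4}$$

*Part (a).* The variables $y_j^{(s)}$ form a centered read-$k$ family bounded by 2. By Lemma 3.3, their variances sum to at most $C\Delta/T$ at each node. Apply (3) and Proposition 3.1.

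*Part (c).* The matrix $D_i$ is supported on at most $2k$ nodes. The corresponding principal submatrix of $B$ has norm at most $2k\|B\|_{\max}$. Hence

$$|\langle\phi,D_iBD_i\psi\rangle|\le2k\|B\|_{\max}\|D_i\phi\|\|D_i\psi\|.$$

Use (4) and Cauchy–Schwarz. For $\mathcal S_s$, use the unconditional expectation.

*Part (d).* Conditionally on $\mathcal G_{s-1}$, the variables $y_j^{(s)}$ are still centered and read-$k$. Moreover,

$$\langle\phi,X_s\psi\rangle=\Delta^{-1/2}\sum_jc_jy_j^{(s)},\qquad\sum_j|c_j|^2\le2.$$

Apply Lemma B.1 conditionally, in dimension one.

*Part (b).* Assume $\|B\|\le1$. Define

$$Z_{jl}=\sum_{i\in I_s}d_{j,i}d_{l,i},\qquad Q=\sum_{j,l}Z_{jl}E_jBE_l.$$

By (4), $\Delta\widetilde{\mathcal S}_s(B)=\mathbb E[Q\mid\mathcal G_{s-1}]$. It therefore suffices to prove $\|Q-\mathbb EQ\|=\tilde O(\sqrt\Delta)$.

Put

$$L_j=\sum_lZ_{jl}E_l=\sqrt\Delta\sum_{i\in I_s\cap S_j}d_{j,i}D_i.$$

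The variable $Z_{jl}$ depends only on the inputs in $S_j\cup S_l$. Inclusion and exclusion give

$$\partial_iQ=\sum_{j\in R_i}\partial_i(E_jBL_j)+\sum_{l\in R_i}\partial_i(L_lBE_l)-\sum_{j,l\in R_i}\partial_i(Z_{jl}E_jBE_l).\tag{5}$$

This has the form required by Lemma B.1, with at most $k^2+2k$ terms. It remains to bound the sums of squares of the three families.

Let

$$\kappa_j=\sum_id_{j,i}^2,\qquad\kappa=\max_j\kappa_j,\qquad\rho=\max_a\sum_{j\ni a}\kappa_j.$$

Since $|y_j|\le1$, (T2) gives $\kappa=\tilde O(1)$. The scalar case of Proposition 3.1 gives

$$\mathbb E\exp\Big(\frac1k\sum_{j\ni a}y_j^2\Big)\le\exp(2\Delta/k),$$

so $\sum_{j\ni a}y_j^2=\tilde O(\Delta)$. Applying (T2) to the column vector $(y_j)_{j\ni a}$ yields $\rho=\tilde O(\Delta)$.

By Cauchy–Schwarz, $Z_{jl}^2\le\kappa_l\sum_{i\in S_j\cap S_l}d_{j,i}^2$. Each input belongs to at most $k$ sets $S_l$. Consequently,

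$$\sum_lZ_{jl}^2\le k\kappa\kappa_j,\qquad\|L_j\|^2\le\operatorname{Tr}L_j^2\le2k\kappa\kappa_j.$$

Also $L_j^2\preceq\Delta\kappa_j\sum_{i\in S_j}D_i^2$, and therefore

$$\sum_jL_j^2\preceq k\kappa\Delta\sum_iD_i^2\preceq k^2\kappa\sum_j\kappa_jE_j^2\preceq k^2\kappa\rho\,I.$$

For $F_j=E_jBL_j$, these bounds give

$$\sum_j|F_j|^2\preceq\sum_jL_j^2\preceq k^2\kappa\rho\,I,\qquad\sum_j|F_j^*|^2\preceq\sum_j\|L_j\|^2E_j^2\preceq2k\kappa\rho\,I.$$

The second family in (5) is handled by taking adjoints. For the third, both sums of squares are at most $\sum_j(\sum_lZ_{jl}^2)E_j^2\preceq k\kappa\rho\,I$. All the bounds are $\tilde O(\Delta)$, so Lemma B.1 completes the proof. ∎

### B.4 Proof of Lemma 3.5

Let $\Xi_s=X_s$ for $s\le t$ and $\Xi_s=\Gamma_s$ for $s>t$, and reveal these steps in order. The Gaussian steps also satisfy Lemma 3.4, with $\widetilde{\mathcal S}_s$ read as $\mathcal S_s$. Indeed, (a) follows from the Gaussian matrix series bound [24, Theorem 4.1.1], and (d) follows from (3).

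By conjugation we may assume $\operatorname{Im}z\ge1/2$. Write $M=M(z)$ and define

$$G_s=\Big(z-H-\sum_{r>s}\mathcal S_r(M)-\sum_{r\le s}\Xi_r\Big)^{-1}.$$

We have $\operatorname{Im}M\preceq0$, and each $\mathcal S_r$ preserves positivity. The matrix being inverted therefore has imaginary part at least $I/2$, so $\|G_s\|\le2$. By (1), $G_0=M$. Also $G_T=(z-W_t)^{-1}$.

Put $G=G_{s-1}$. Since $G_s^{-1}=G^{-1}-\Xi_s+\mathcal S_s(M)$ and $\|\mathcal S_s(M)\|\le C/T$, the resolvent expansion gives

$$\begin{aligned}G_s-G={}&G\Xi_sG+G\big[\Xi_sG\Xi_s-\widetilde{\mathcal S}_s(G)\big]G\\&+G\big[\widetilde{\mathcal S}_s(M)-\mathcal S_s(M)\big]G+G\,\widetilde{\mathcal S}_s(G-M)\,G,\end{aligned}$$

up to a remainder of norm $\tilde O(T^{-3/2})$. Pair this identity with $u,w$ and sum over the steps.

- By (d) and (b), the first and third terms contribute $\tilde O(T\Delta^{-1/2})$.
- The second terms are martingale differences of size $\tilde O(1/T)$. By (T2), they contribute $\tilde O(T^{-1/2})$, as do the remainders.
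- Let $\delta_s=\|G_s-M\|_{\max}\le4$. By (a), (b) and (c), the fourth term has norm at most $C\delta_{s-1}/T+\tilde O(\Delta^{-1/2})$.

Both $T\Delta^{-1/2}$ and $T^{-1/2}$ are $O(\zeta)$. Hence

$$|\langle u,(G_s-M)w\rangle|\le\frac CT\sum_{r<s}\delta_r+\tilde O(\zeta).\tag{6}$$

Take the maximum of the error term over $s$ and over coordinate vectors $u,w$. The discrete Grönwall inequality then gives $\max_s\delta_s=\tilde O(\zeta)$. Substituting this into (6) proves the claim for general $u,w$. ∎

### B.5 Proof of Lemma 3.6

The next lemma carries Lemma 3.5 to the real axis. Write $\hat\mu(z)=\int\mu(dt)/(z-t)$ and $J=[-5\epsilon,5\epsilon]$.

**Lemma B.2.** *Let $\mu,\mu_0$ be probability measures on $\mathbb R$ with $\mu_0([-6\epsilon,6\epsilon])=0$. Put*

$$\delta=\oint_{|z-\mathrm i|=1/2}|\hat\mu(z)-\hat\mu_0(z)|\,|dz|.$$

*Then, with constants depending only on $\epsilon$,*

$$\mu(J)\le C\delta^c,\qquad\sup_{|z|\le4\epsilon}\Big|\int_{J^c}\frac{\mu(dt)}{z-t}-\hat\mu_0(z)\Big|\le C\delta^c.$$

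*Proof.* We may assume $0<\delta<1$. Let $\psi(z)=1/(1+z^2)$. On the circles of radius $1/2$ around $\pm\mathrm i$, we have $|\psi|\le4/3$. For real $t$ and an integer $r\ge1$, the residue theorem expresses $\psi(t)^r$ as the integral of $-\psi(z)^r/(2\pi\mathrm i(z-t))$ over these two circles. Hence

$$\Big|\int\psi^r\,d(\mu-\mu_0)\Big|\le(4/3)^r\delta.$$

It follows that

$$\mu(J)\le\Big(\frac{1+25\epsilon^2}{1+36\epsilon^2}\Big)^r+35^r\delta.$$

The choice $r=\lceil\frac18\ln(1/\delta)\rceil$ proves the first bound.

Let $h(z)$ be the difference in the second bound. It is holomorphic and bounded by $4/\epsilon$ on the connected domain

$$\{\operatorname{Im}z>\epsilon/2\}\cup\{|\operatorname{Re}z|<9\epsilon/2\}.$$

By Cauchy's formula, $|h|\le\delta+2\mu(J)$ on the disc $|z-\mathrm i|\le1/4$. Apply Hadamard's three-circles theorem along finitely many discs, chosen in terms of $\epsilon$ alone. This gives the second bound. ∎

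Fix $x_0$ with $\operatorname{dist}(x_0,\Sigma)\ge10\epsilon$. After shifting $H$, we may assume $x_0=0$.

**Step 1: the test function.** Put

$$p=\lceil40\ln n\rceil,\qquad f(x)=(1+x^2/\epsilon^2)^{-p},\qquad\Phi(W)=\operatorname{Tr}f(W).$$

Outside $J_0=[-3\epsilon,3\epsilon]$, we have $f\le10^{-p}\le n^{-90}$. Direct differentiation gives $|f'|\le(p/\epsilon)f$ and $|f''|\le3(p/\epsilon)^2f$.

Let $F(x,y)=(f'(x)-f'(y))/(x-y)$, with $F(x,x)=f''(x)$. Treating the cases $|x-y|\ge\epsilon/p$ and $|x-y|<\epsilon/p$ separately, we obtain

$$|F(x,y)|\le9(p/\epsilon)^2\big(f(x)+f(y)\big).\tag{7}$$

With $g=\epsilon(\mathrm i\epsilon-W)^{-1}$, we have $\Phi(W)=\operatorname{Tr}g^p(g^*)^p$ and $\|g\|\le1$. The derivative of $g$ in a symmetric direction $D$ is $gDg/\epsilon$. The product rule and Hölder's inequality for traces give

$$\Big|\frac{d^r}{d\theta^r}\Phi(W+\theta D)\Big|\le\big(4p\|D\|/\epsilon\big)^r\,\Phi(W+\theta D),\qquad r\le3.\tag{8}$$

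**Step 2: replacing one step.** Fix $1\le t\le T$, and put $V=W_t-X_t=W_{t-1}-\Gamma_t$. Let $\mathcal K$ be generated by $\mathcal G_{t-1}$ and $(\Gamma_s)_{s>t}$. Then $V$ is $\mathcal K$-measurable, and both $X_t$ and $\Gamma_t$ are centered given $\mathcal K$.

Expand $\Phi(V+D)$ to second order, for $D=X_t$ and $D=\Gamma_t$. With overwhelming probability, $\|D\|\le(\ln n)^CT^{-1/2}$. On this event, (A3) and (8) keep $\Phi(V+\theta D)$ within a factor 2 of $\Phi(V)$ for $0\le\theta\le1$. The Taylor remainder is then at most $(\ln n)^CT^{-3/2}\Phi(V)$.

The remainder is always at most $n(4p\|D\|/\epsilon)^3$. By Cauchy–Schwarz, the exceptional event therefore contributes less than $n^{-60}$ in expectation. We obtain

$$\mathbb E\Phi(W_t)-\mathbb E\Phi(W_{t-1})\le\tfrac12\mathbb E\Theta+(\ln n)^CT^{-3/2}\mathbb E\Phi(V)+n^{-50},\tag{9}$$

$$\mathbb E\Phi(V)\le2\mathbb E\Phi(W_{t-1})+n^{-50},\tag{10}$$

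where $\Theta$ is the difference of the conditional expectations of the two second derivatives.

Let $(\lambda_\alpha,v_\alpha)$ be a real orthonormal eigensystem of $V$. Put $\mathcal E=\widetilde{\mathcal S}_t-\mathcal S_t$ and $\mathcal E^+=\widetilde{\mathcal S}_t+\mathcal S_t$. The usual formula for the second derivative of a trace function gives

$$\Theta=\sum_{\alpha,\beta}F(\lambda_\alpha,\lambda_\beta)\,\omega_{\alpha\beta},\qquad\omega_{\alpha\beta}=\langle v_\alpha,\mathcal E(v_\beta v_\beta^\top)v_\alpha\rangle.$$

Define $\omega^+_{\alpha\beta}$ in the same way from $\mathcal E^+$. Both arrays are symmetric, and $|\omega_{\alpha\beta}|\le\omega^+_{\alpha\beta}$.

**Step 3: bounding $\Theta$.** Let $\Pi$ be the spectral projection of $V$ onto $J$. For $x\in J_0$, let

$$R(x)=\sum_{\lambda_\beta\notin J}\frac{v_\beta v_\beta^\top}{x-\lambda_\beta}.$$

Since $\|V-W_t\|=\tilde O(\zeta)$, Lemma 3.5 also holds for $V$. Apply Lemma B.2 to the spectral measures of $V$ at the vectors $\mathbf e_a$ and $(\mathbf e_a\pm\mathbf e_b)/\sqrt2$, taking for $\mu_0$ the corresponding $\nu_w$. In each case $\delta=\tilde O(\zeta)$. By polarization and (A3), with overwhelming probability,

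$$\|\Pi\|_{\max}\le\Delta^{-c},\qquad\sup_{x\in J_0}\|R(x)-M(x)\|_{\max}\le\Delta^{-c}.$$

By Lemma 3.4(a),(b), also with overwhelming probability,

$$\|\mathcal E^+(I)\|\le C/T,\qquad\sup_{x\in J_0}\|\mathcal E(M(x))\|\le\Delta^{-c}/T.$$

For the supremum, we used Cauchy's formula on $|z|=5\epsilon$, where $\|M(z)\|\le1/(5\epsilon)$, together with $\Delta^{-1/2}=O(\zeta/T)$. Lemma 3.4(c) now yields

$$\|\mathcal E^+(\Pi)\|+\sup_{x\in J_0}\|\mathcal E(R(x))\|\le C\Delta^{-c}/T.\tag{11}$$

On this event, we divide the sum defining $\Theta$ into three parts.

1. *Both eigenvalues lie in $J$.* By (7), these terms contribute at most $Cp^2\|\mathcal E^+(\Pi)\|\Phi(V)$.

2. *One eigenvalue, say $\lambda_\alpha$, lies in $J_0$, and the other lies outside $J$.* Replace $F(\lambda_\alpha,\lambda_\beta)$ by $f'(\lambda_\alpha)/(\lambda_\alpha-\lambda_\beta)$. This changes it by at most $Cpn^{-90}$. The resulting sum is
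$$2\sum_{\lambda_\alpha\in J_0}f'(\lambda_\alpha)\,\langle v_\alpha,\mathcal E(R(\lambda_\alpha))v_\alpha\rangle.$$
Its absolute value is at most $Cp\,\Phi(V)\sup_{x\in J_0}\|\mathcal E(R(x))\|$.

3. *All remaining pairs.* Both eigenvalues lie outside $J_0$, so $|F|\le Cp^2n^{-90}$ by (7).

Since $\sum_{\alpha,\beta}\omega^+_{\alpha\beta}=\operatorname{Tr}\mathcal E^+(I)\le Cn$, (11) gives

$$|\Theta|\le Cp^2\Delta^{-c}T^{-1}\Phi(V)+n^{-60}.$$

By (8), we always have $\Theta=\tilde O(n)$. The exceptional event again contributes less than $n^{-60}$ in expectation.

**Step 4: conclusion.** Choose the exponent in (A3) large enough. Then (9), (10) and Step 3 give

$$\mathbb E\Phi(W_t)\le(1+1/T)\,\mathbb E\Phi(W_{t-1})+n^{-49}.$$

The matrix $W_0-H$ is Gaussian, with the covariance of $X$. By (3), it has $\sigma^2\le k$ and $v^2\le2k/\Delta$. By (T3), the eigenvalues of $W_0$ are within $\epsilon$ of $\Sigma$ with overwhelming probability. Thus $\mathbb E\Phi(W_0)\le n^{-80}$, and iteration gives $\mathbb E\Phi(H+X)\le n^{-47}$.

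Since $f\ge1/2$ on $|x|\le\epsilon/\sqrt{2p}$, the probability of an eigenvalue within $\epsilon/\sqrt{2p}$ of $x_0$ is at most $2n^{-47}$.

Finally, $\|X\|\le n$, so all eigenvalues lie within $n$ of $\operatorname{sp}(H)$. The points of this region at distance at least $10\epsilon$ from $\Sigma$ have an $\epsilon/\sqrt{2p}$-net of size at most $n^3$. A union bound finishes the proof. ∎

### B.6 Proof of Lemma 3.7

Let $z=x_0+\mathrm i\eta$ with $\eta>0$, and write $M=M(z)$. Define

$$Y=-\frac{\operatorname{Im}M}{\eta}=\int\frac{\nu(dt)}{|z-t|^2},\qquad P=I+\mathcal S(Y),\qquad\theta=1+k\|Y\|.$$

Taking imaginary parts in (1) gives $Y=M^*PM=MPM^*$. Also $I\preceq P\preceq\theta I$. In particular, $\|M\|^2\le\|Y\|\le\theta$.

Since $\mathcal C^*B\mathcal C=\mathcal S(B)$ for every $n\times n$ matrix $B$, equation (1) gives the factorization

$$z-H-\mathcal C-\mathcal C^*=(1-\mathcal C^*M)\,M^{-1}\,(1-M\mathcal C).$$

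The positive map $\mathcal T(B)=\mathcal S(M^*BM)$ satisfies

$$\mathcal T(P)=P-I\preceq(1-1/\theta)P.$$

Therefore

$$\|(M\mathcal C)^r\|^2=\|\mathcal T^r(I)\|\le\theta(1-1/\theta)^r.$$

Summing the Neumann series gives $\|(1-M\mathcal C)^{-1}\|\le2\theta^{3/2}$. The same argument with $M^*$ in place of $M$ bounds the inverse of the first factor. Since $x_0\in\Sigma$,

$$1/\eta=\|(z-H-\mathcal C-\mathcal C^*)^{-1}\|\le4\theta^{7/2}.$$

We can thus choose $\eta=\eta(k,\epsilon)$ so small that $\|Y\|\ge1+\epsilon^{-2}$. For a real unit leading eigenvector $w$ of $Y$,

$$1+\epsilon^{-2}\le\int\frac{\nu_w(dt)}{|z-t|^2}\le\epsilon^{-2}+\eta^{-2}\nu_w([x_0-\epsilon,x_0+\epsilon]).$$

The mass in question is therefore at least $\eta^2$. ∎

### B.7 Proof of Theorem 3.2

We work with $H+X$ and prove the theorem with $20\epsilon$ in place of $\epsilon$. Lemma 3.6 gives the first inclusion in (i).

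For the second inclusion, fix $x_0\in\Sigma$ and take $w$ from Lemma 3.7. Suppose that $H+X$ has no eigenvalue within $6\epsilon$ of $x_0$. Apply Lemma B.2, centered at $x_0$, with $\mu=\nu_w$ and with $\mu_0$ the spectral measure of $H+X$ at $w$. This gives $c(k,\epsilon)\le C\delta^c$.

By Lemma 3.5, $\delta=\tilde O(\zeta)$. Under (A3), the last inequality therefore fails with overwhelming probability. The set $\Sigma$ lies within $2\sqrt k$ of $\operatorname{sp}(H)$, so it has an $\epsilon$-net of size at most $n^2$. A union bound proves (i).

For (ii), let $\operatorname{dist}(\lambda,\Sigma)\ge20\epsilon$. On the event of Lemma 3.6, no eigenvalue is within $5\epsilon$ of $\lambda$. Lemmas 3.5 and B.2, with polarization, give

$$\sup_{|z-\lambda|\le4\epsilon}\big|\langle u,[(z-H-X)^{-1}-M(z)]w\rangle\big|\le\Delta^{-c}$$

outside a further event of probability at most $n^{-40}$. Cauchy's formula gives the corresponding bound for the derivative at $\lambda$. Decrease $c$ to absorb constants, and undo the rescaling. ∎

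### B.8 Proof of Corollary 4.1

The matrices $-A$ and $A\pm tB$ are read-$k$ networks with the same $\mathcal S$ and $\Delta$ as $A$. Part (1) follows from Theorem 3.2(i) and (2). For part (2), apply the same estimate to $A$ and $A\pm tB$, and use

$$\lambda_{\max}(A\pm tB)\ge\lambda_{\max}(A)\pm t\langle v,Bv\rangle.$$

Part (3) follows from Theorem 3.2(ii), since $\mathbf a=\lambda(\lambda-A)^{-1}\mathbf b$. ∎

### B.9 Proof of Proposition 5.1 and the Two Examples

We use the rescaled map $\mathcal S$. Let $P$ be the orthogonal projection onto the vectors that are constant on groups. We claim that, uniformly in $Z$,

$$\Big\|\mathcal S(Z)-\frac{\operatorname{Tr}Z}{n}(I+\gamma P)\Big\|=o(1)\|Z\|.\tag{12}$$

Take $\|Z\|\le1$, and write

$$\mathcal S(Z)_{aa'}=\Delta^{-1}\sum_{b,b'}Z_{bb'}\operatorname{Cov}(A_{ab},A_{a'b'}).$$

The terms with $b=b'$ give the claimed matrix, with errors $o(1)$ on the diagonal and $o(1/n)$ off it. For the other terms, use $\sum_{b'}|Z_{bb'}|\le\sqrt n$ and the same bound for columns. They contribute $O(n^{-1/2})$ on the diagonal and $O(|Z_{a'a}|/n+n^{-3/2})$ off it. The off-diagonal error thus has Frobenius norm $o(1)$, which proves (12).

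Let $H=0$, or $H=-\bar p\,\mathbf 1\mathbf 1^\top/\sqrt\Delta$ when $g\ge2$. In both cases $H\preceq0$. Moreover, $H$ vanishes on $\ker P$ and on some unit vector $\chi$ in the range of $P$. The function $\Lambda$ is 1-Lipschitz, so by Corollary 4.1(1), applied to $A-\mathbb EA$ and to $A$, it suffices to show $\Lambda(H)\to\varphi(\gamma)$.

Fix $\delta>0$. Replacing $Z$ by $(Z^{-1}+\delta I)^{-1}$ raises the objective in (2) by at most $\delta$. For the lower bound, we may therefore assume $\|Z\|\le1/\delta$. Put $t=\operatorname{Tr}Z/n$. Test the matrix in (2) on $\chi$, and also average its quadratic form over an orthonormal basis of $\ker P$. By (12) and Jensen's inequality, its largest eigenvalue is at least

$$(1-g/n)\max\{t+1/t,\ (1+\gamma)t\}-o(1).$$

The minimum over $t>0$ of the displayed maximum is $\varphi(\gamma)$. It is attained at $t=\min\{1,\gamma^{-1/2}\}$.

For the upper bound, take this $t$ and $Z=t(I-P)+\delta^{-1}P$. The objective is at most $\varphi(\gamma)+\delta+o(1)$. Let $\delta\to0$. ∎

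*Cliques.* Suppose two links share a fraction $\varrho$ of their inputs. By symmetry, they share a fraction at most $\varrho^i$ of their Hoeffding components of order $i$, with equality for $i=1$. The first-order components carry a fraction $r^2$ of the variance. The correlation of the two links is therefore $r^2\varrho+O(\varrho^2)$. Adjacent links have $\varrho=(m-2)/(n-2)$, and disjoint links have $\varrho=O(n^{-2})$.

*Stars.* Each link lies in $(1+O(1/n))\,2(n/2)^{m-1}/(m-1)!$ stars. Hence $\|\mathbb EA-\bar p\,\mathbf 1\mathbf 1^\top\|=O(1)$, where $\bar p$ is the probability of a cross-group link. If $a\sim a'$, the links $ab$ and $a'b$ share a fraction $(m-1+o(1))/n$ of their stars. Since link probabilities vanish, their correlation has the same asymptotic value. All other pairs of distinct links are independent.

### B.10 Proof of Proposition 5.2

Let $W$ be block diagonal, with $d^2$ independent symmetric $d\times d$ blocks whose entries on and above the diagonal are independent signs divided by $\sqrt d$. Let $w$ have independent entries $\pm d^{-3/2}$, independent of $W$. Add two nodes with coordinate vectors $\mathbf f,\mathbf f'$, and set

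$$X=W+w\mathbf f^\top+\mathbf fw^\top+Ww\,\mathbf f'^\top+\mathbf f'(Ww)^\top.$$

Use one summand for each independent entry of $W$ and of $w$, and one for each block of $Ww$. Every sign is read twice, and every summand has norm at most $d^{-1/2}$. Distinct entries involve distinct monomials in the signs, so they are uncorrelated. The row sums of variances are at most $1+2d^{-3}$. Taking $Z=I$ in (2) gives $\max\Sigma\le2+o(1)$.

By Wigner's theorem and the law of large numbers over blocks, $\langle w,W^rw\rangle$ converges in probability to the $r$-th semicircle moment. Let $U_r$ be the orthonormal polynomials of the semicircle law. They satisfy $xU_r=U_{r+1}+U_{r-1}$, with $U_0=1$ and $U_{-1}=0$. The ten vectors

$$\mathbf f,\quad\mathbf f',\quad U_0(W)w,\ \dots,\ U_7(W)w$$

are asymptotically orthonormal. On them, $X$ compresses in the limit to the adjacency matrix of a path on nine vertices with one extra leaf attached to its third vertex. This tree properly contains the affine Dynkin diagram $\widetilde E_8$, whose largest eigenvalue is 2. By the Perron–Frobenius theorem, its own largest eigenvalue exceeds 2. ∎
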